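# How Rarely Can FedGAN Average Its Generators?

Claude

*Autonomous unpublished manuscript*

## Abstract

FedGAN (Rasouli, Sun and Rajagopal, 2020) averages local generators and discriminators every $K$ steps, so $N$ steps cost $N/K$ rounds for each network. We study how far the generator's share can be cut. Take learning rates $b/n$, independent minibatches, and stochastic gradients that are locally bounded and Lipschitz. If the generator's true gradient is globally Lipschitz, then $O(\log\log N)$ generator rounds preserve FedGAN's tracking theorem on bounded runs.

For the converse, consider a linearly stable equilibrium where the Hessian of the generator's loss has smallest eigenvalue $-\gamma<0$, and where minibatch noise excites that eigenspace. Almost every run in which all agents converge to this equilibrium uses at least
$$(1-o(1))\,\frac{\log\log N}{\log\bigl(1+1/(2\gamma b)\bigr)}$$
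generator rounds. This holds even if rounds are timed adaptively and overwrite the parameters arbitrarily. A local trigger that does not know $\gamma$ attains the constant.

We also find the thresholds for slower square-summable polynomial rates, for two time scales, and, under a heterogeneity condition, for polynomially growing discriminator intervals. In an explicit three-parameter GAN, tracking fails below the threshold.

## 1 Introduction

When training data are spread over sources that cannot pool them, a generative adversarial network (GAN) has to be trained by exchanging messages. FedGAN [1] gives every agent a generator and a discriminator, and an intermediary averages both every $K$ steps. The main theorem of [1] says that the averaged parameters asymptotically track the ODE of the centralized GAN. Its authors observe that performance survives large reductions in communication, and they ask for a theoretical account.

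The two networks play different roles in that proof. Real data enter only the discriminator's gradient, and the generator's gradient is the same function at every agent. Local generators therefore separate only because they use different minibatches and slightly different discriminators. We ask how often they need to be averaged.

The answer depends on the curvature of the generator's loss. A GAN can converge to a point where the generator is at a saddle or a maximum of its own loss, because the discriminator reacts when the generator moves. An averaged discriminator reacts, to first order, only to the average generator. Nothing then opposes the growth of differences between generators.

We assume polynomial learning rates and independent minibatches, with locally bounded and Lipschitz stochastic gradients. We prove four results.

1. For equal rates $b/n$ and a Lipschitz generator gradient, the tracking theorem of [1] holds on bounded runs with $O(\log\log N)$ generator rounds instead of $N/K$ (Theorem 1).
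2. At every linearly stable equilibrium with negative generator curvature and nondegenerate noise, convergence of all agents requires an explicit number of generator rounds. The bound covers all adaptive schedules and arbitrary actions of the intermediary in those rounds (Theorem 2).
3. A trigger with no problem-dependent tuning matches this number, including its constant (Theorem 3). The match extends to two time scales and, under a heterogeneity condition, to averaging with growing discriminator intervals.
4. In a three-parameter GAN, tracking itself fails below the threshold. With identical data, every agent would reach the equilibrium alone, yet averaging only the discriminators almost surely prevents this (Theorem 4).

Section 2 reviews earlier work. Section 3 gives the model and the general results, Section 4 the example, and Section 5 the remaining questions. All proofs are in the appendices.

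## 2 Literature Review

Three lines of work are relevant: federated GANs, local update methods, and unstable equilibria of stochastic algorithms.

Several distributed GANs keep one generator at the server [2, 3]. Among methods with local generators, the closest to ours are FedGAN [1] and the study of Fan and Liu [4]. The latter compares synchronizing both networks, one, or neither, and reports worse samples when only discriminators are synchronized. PS-FedGAN [5] avoids sending generators by transmitting the discriminator and latent vectors at every step, so that the server can replay each update. We know of no earlier lower bound on the number of generator rounds.

Convergence rates for local descent-ascent [6, 7] and lower bounds for distributed saddle problems [8] count rounds in which both players are exchanged. For Local SGD, Li et al. [9] prove asymptotic normality with growing intervals and $\omega(\sqrt N)$ rounds. For affine variational inequalities, one final aggregation can suffice [10]. DES-LOC [11] gives upper bounds when parameters and optimizer states have separate periods. Our trigger is the local test of dynamic averaging [12] with a decreasing tolerance. The new statement about it is its exact asymptotic optimality.

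Stable points of descent-ascent need not be Nash equilibria [13, 14]. Trained generators have been observed at saddles of their loss [15], and some GANs have no Nash equilibrium [16]. Pecora and Carroll [17] showed that replicas driven by a common signal synchronize according to their conditional Lyapunov exponents. Noise is known to prevent convergence to unstable equilibria [18], and small-noise diffusions leave them in logarithmic time [19, 20]. We need a sharp escape time that is uniform in the initial state and allows two time scales, local steps and zero eigenvalues. We obtain it by comparing two coupled runs, an idea used for saddle escape in [21], together with a Lyapunov–Perron estimate.

## 3 FedGAN with Separate Generator Rounds

We first describe the algorithm and its cost, then give the upper and lower bounds.

### 3.1 Model and Algorithm

There are $B\ge2$ agents with weights $p_i>0$ summing to one. Agent $i$ holds $z_n^i=(\theta_n^i,w_n^i)$, its generator and discriminator parameters. A bar denotes the weighted average over agents. The learning rates are
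$$a_n=an^{-\alpha},\qquad b_n=bn^{-\beta},\qquad a,b>0,\qquad \tfrac12<\alpha\le\beta\le1 .$$
The case $\alpha<\beta$ is the two time-scale update. Put $\Lambda_n=\operatorname{diag}(b_nI,a_nI)$ and $t_n=\sum_{k<n}b_k$. Logarithms are natural.

Discriminator rounds occur at times $n_0=1$ and $n_{k+1}=n_k+\lceil Kn_k^\kappa\rceil$, where $K$ is a positive integer and $0\le\kappa<\alpha$. The fixed interval of [1] is $\kappa=0$.

**Algorithm 1.** Start all agents at one point. For $n=1,2,\dots$:

1. Each agent draws minibatches $X_n^i,Y_n^i$ and computes
$$\hat\theta^i_{n+1}=\theta^i_n+b_n\tilde h(z^i_n,Y^i_n),\qquad \hat w^i_{n+1}=w^i_n+a_n\tilde g^i(z^i_n,X^i_n).$$
2. If $n+1$ is a discriminator round, the discriminators are replaced by their average.
3. If $n+1$ is chosen as a generator round, the generators are replaced by their average.

The resulting parameters are $z^i_{n+1}$. The choice in step 3 may depend on the entire past and on independent randomness, but not on future minibatches. In the lower bound we also allow *arbitrary rounds*, in which step 3 overwrites all local parameters with any function of this information.

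We make two standing assumptions.

- **(B1)** All minibatches are independent. The law of $X_n^i$ depends only on $i$, and the $Y_n^i$ have a common law. On each bounded set, $\tilde g^i$ and $\tilde h$ are bounded and Lipschitz in $z$, uniformly in the minibatch. Their means are $g^i(z)$ and $h(z)$.
- **(B2)** We have $h=-\nabla_\theta\mathcal L_G$ for a generator loss $\mathcal L_G$. With $g=\sum_ip_ig^i$, each difference $g^i-g$ depends only on $w$.

The last condition holds whenever the discriminator's objective is a real-data term plus terms common to all agents. The noise condition in (B1) is stronger than that of [1]. We write $f^i=(h,g^i)$ and $f=(h,g)$.

### 3.2 Communication Complexity

Let $R(N)$ count the generator rounds up to time $N$. In [1], $R(N)\sim N/K$. For $\lambda>0$ and $\sigma\ge2$, define
$$m_\lambda(\sigma)=\min\{n:t_n-t_\sigma\ge\lambda\log\sigma\},$$
$$\Psi_\lambda(N)=\begin{cases}\dfrac{\log\log N}{\log(1+\lambda/b)},&\beta=1,\\[3mm] \dfrac{bN^{1-\beta}}{\lambda(1-\beta)\log N},&\beta<1.\end{cases}$$
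The function $\Psi_\lambda$ counts rounds spaced by $m_\lambda$, because
$$\Psi_\lambda(m_\lambda(\sigma))-\Psi_\lambda(\sigma)\to1\qquad(\sigma\to\infty).\tag{1}$$
For $\beta=1$, this follows from $\log m_\lambda(\sigma)/\log\sigma\to1+\lambda/b$. For $\beta<1$, it follows from $m_\lambda(\sigma)-\sigma\sim(\lambda/b)\sigma^\beta\log\sigma$. In both cases,
$$t_n-t_\sigma\ge b\log(n/\sigma),\qquad m_\lambda(\sigma)\le2\sigma^{1+\lambda/b}.\tag{2}$$

Minibatch noise separates the generators on the scale $n^{-\beta/2}$. Unequal discriminators separate them on a scale of at most $n^{\kappa-\alpha}$. The relevant exponent is therefore
$$\rho=\min\{\beta/2,\ \alpha-\kappa\}.$$
For a fixed discriminator interval, $\rho=\beta/2$.

### 3.3 Convergence Analysis

Call a run *bounded* if all its local iterates are bounded. When $a_n=b_n$, let $\bar z(t)$ interpolate the points $\bar z(t_n)=\bar z_n$ linearly. Let $z^s$ solve $\dot z=f(z)$ with $z^s(s)=\bar z(s)$. The run *tracks the centralized ODE* if
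$$\lim_{s\to\infty}\ \sup_{|t-s|\le T}\|\bar z(t)-z^s(t)\|=0\qquad\text{for every }T>0.$$
This is the conclusion of Theorem 1 in [1]. The first lemma is the standard ODE argument [22].

**Lemma 1.** Almost surely on bounded runs of Algorithm 1, $w_n^i-\bar w_n=O(n^{\kappa-\alpha})$, and the averaged gradient errors $\xi_n$ satisfy $\sum_{k\ge n}\Lambda_k\xi_k=o(1/\log n)$. If also $\theta_n^i-\bar\theta_n\to0$ for all $i$, then
$$\bar z_{n+1}=\bar z_n+\Lambda_n\bigl(f(\bar z_n)+\xi_n+o(1)\bigr),\tag{3}$$
and for $a_n=b_n$ the run tracks the centralized ODE.

Equation (3) is the centralized recursion, on one or two time scales, with a vanishing error.

Let $O$ be an open set and $\bar\gamma$ a number such that
$$\langle h(\theta,w)-h(\theta',w),\theta-\theta'\rangle\le\bar\gamma\|\theta-\theta'\|^2\quad\text{for }(\theta,w),(\theta',w)\in O.\tag{4}$$
Let $\mathcal E_O$ be the event that all local iterates eventually remain in a compact subset of $O$. If $h$ is globally $L$-Lipschitz, as in [1], we may take $\bar\gamma=L$ and let $O$ be the whole space. Then $\mathcal E_O$ is the event that the run is bounded.

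**Lemma 2.** Assume (4) with $\bar\gamma>0$. Almost surely on $\mathcal E_O$ there is a finite $C$ with the following property. For every sufficiently late generator round $\sigma$, and every $n>\sigma$ up to and including the next one,
$$\max_{i,j}\|\hat\theta^i_n-\hat\theta^j_n\|\le C\sigma^{-\rho}(\log\sigma)\,e^{\bar\gamma(t_n-t_\sigma)}.$$

**Theorem 1.** Assume (B1), (B2) and (4). If $\bar\gamma>0$, choose $0<\lambda<\rho/\bar\gamma$ and average the generators at times $\sigma_0=2$, $\sigma_{j+1}=m_\lambda(\sigma_j)$. Then $R(N)\sim\Psi_\lambda(N)$. Almost surely on $\mathcal E_O$, the generators agree in the limit, (3) holds, and for $a_n=b_n$ the run tracks the centralized ODE. If $\bar\gamma<0$, these three conclusions hold with no generator rounds.

**Remark 1.** The restriction $\kappa<\alpha$ is necessary for heterogeneous data. Suppose all agents converge to a point $z^*$ with $g^i(z^*)\ne0$. Between consecutive discriminator rounds, $w^i$ moves by $(\sum a_k)(g^i(z^*)+o(1))+o(1)$, where the sum runs over that interval. These sums must therefore tend to zero.

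### 3.4 Lower Bound and a Matching Rule

Let $f(z^*)=0$, with every $f^i$ continuously differentiable near $z^*$. Write the Jacobian of $f$ in the blocks $(\theta,w)$ as
$$\mathcal A=\begin{pmatrix}H&J\\F&A\end{pmatrix}.$$
A matrix is Hurwitz if all its eigenvalues have negative real part. We call $z^*$ *linearly stable* in either of the following cases:

- $\alpha=\beta$, and $\operatorname{diag}(bI,aI)\mathcal A$ is Hurwitz;
- $\alpha<\beta$, and both $A$ and $H-JA^{-1}F$ are Hurwitz.

The matrix $H=-\nabla^2_\theta\mathcal L_G(z^*)$ is symmetric. Let $\gamma$ be its largest eigenvalue and $P$ the orthogonal projection onto the corresponding eigenspace. If $\gamma>0$, then $z^*$ is not a local Nash equilibrium. Let $\mathcal E^*$ be the event that $z_n^i\to z^*$ for every $i$.

We use two nondegeneracy conditions.

- **(B3)** $P\tilde h(z^*,Y)$ is not almost surely zero.
- **(B4)** Either $\rho=\beta/2$, or $PJg^i(z^*)\ne0$ for some $i$.

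Condition (B4) is automatic for a fixed discriminator interval.

**Lemma 3.** Let $z^*$ be linearly stable with $\gamma>0$, and let $\varepsilon>0$. Start Algorithm 1 at time $\sigma$ and hold no further generator rounds. Suppose one of the following holds.

(a) Condition (B3) holds, $\lambda>\beta/(2\gamma)$, and the starting state is arbitrary.

(b) Condition (B4) holds, $\rho<\beta/2$, $\lambda>\rho/\gamma$, and the generators agree at time $\sigma$.

Then there is a neighborhood $U$ of $z^*$ such that, for all large $\sigma$ and uniformly over these starting states,
$$\Pr\bigl(z^i_n\in U\text{ for all }i\text{ and all }\sigma\le n\le m_\lambda(\sigma)\bigr)\le\varepsilon.$$

Uniformity in (a) prevents an adaptive schedule from saving rounds by waiting for a favorable state.

**Theorem 2.** Assume (B1)–(B3), and let $z^*$ be linearly stable with $\gamma>0$.

(a) For every adaptive schedule of arbitrary rounds, almost surely on $\mathcal E^*$,
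$$\liminf_{N\to\infty}\frac{R(N)}{\Psi_{\beta/(2\gamma)}(N)}\ge1.$$

(b) If also (B4) holds and each round leaves the agents with a common generator, the same bound holds with $\Psi_{\rho/\gamma}$.

**Corollary 1.** Under the hypotheses of Theorem 2(a), if only discriminators are averaged, then $\Pr(\mathcal E^*)=0$.

For the matching upper bound, let $\theta^{\mathrm{last}}$ be the most recently broadcast generator, initially the starting value. The *trigger rule* averages the generators at time $n$ exactly when
$$\|\hat\theta_n^i-\theta^{\mathrm{last}}\|>1/\log n\quad\text{for some }i.$$
Each agent checks this locally and sends a request only when its test fires.

**Theorem 3.** Assume (B1) and (B2), and use the trigger rule. Almost surely on bounded runs, (3) holds, and for $a_n=b_n$ the run tracks the centralized ODE. If $z^*$ is linearly stable, then almost surely on $\mathcal E^*$:

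(a) if $\gamma\le0$, then $R(N)=o(\Psi_1(N))$;

(b) if $\gamma>0$ and (B3) and (B4) hold, then $R(N)\sim\Psi_{\rho/\gamma}(N)$.

In case (b) with a fixed discriminator interval, the optimal number of generator rounds is thus asymptotic to
$$\frac{\log\log N}{\log(1+1/(2\gamma b))}\quad(\beta=1),\qquad \frac{2\gamma b}{\beta(1-\beta)}\,\frac{N^{1-\beta}}{\log N}\quad(\beta<1).$$
It does not depend on $K$, on the number of agents, or on the size of the noise. Discriminator intervals can grow like $n^{\alpha-\beta/2}$ without changing it. Beyond that point, under (B4), fewer discriminator rounds require more generator averaging. The realizable equilibria of Nagarajan and Kolter [23] have $H=0$, so they fall under (a) when linearly stable.

## 4 Toy Example

Theorem 2 concerns convergence of every agent. In the following GAN the same threshold governs the averaged iterate, which is the object studied in [1].

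As in the 2D example of [1], the pooled data are uniform on $[-1,1]$ and there are five agents of equal weight. They hold either five equal segments or five copies of the pooled distribution. Put
$$G_\theta(u)=\theta+u,\qquad u\sim\mathrm{Unif}[-\tfrac12,\tfrac12],\qquad D_w(x)=w_1x+\frac{w_2}{1+x^2}.$$
The discriminator maximizes, and the generator minimizes,
$$\mathbb E D_w(x)-\mathbb E D_w(G_\theta(u))-\|w\|^2.$$
The generator is narrower than the data, a mechanism for non-Nash solutions that also appears in [16]. Use independent minibatches of size one, a fixed interval $K$, and $a_n=b_n=n^{-\beta}$ with $\frac12<\beta\le1$.

**Theorem 4.** The centralized ODE has a globally asymptotically stable equilibrium $z^*$, with $\gamma=\frac{16}{25}\arctan\frac17$. Put $\Psi=\Psi_{\beta/(2\gamma)}$.

(a) Under the trigger rule, almost surely all agents converge to $z^*$ and $R(N)\sim\Psi(N)$.

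(b) Under every adaptive averaging schedule, $\bar z_n$ is bounded. Almost surely on $\{\liminf R(N)/\Psi(N)<1\}$, it neither converges to $z^*$ nor tracks the centralized ODE.

(c) With identical data and no communication, every agent converges to $z^*$ almost surely. With discriminator averaging alone, $\bar z_n$ almost surely does not.

For $\beta=1$, the threshold is approximately $0.534\log\log N$.

## 5 Conclusions and Future Directions

Under the stated stability and nondegeneracy conditions, the most negative curvature of the generator's loss determines how many generator rounds FedGAN needs. A local test attains that number without knowing the curvature.

The lower bound fixes FedGAN's local updates and discriminator averaging, so it does not apply to every protocol. For example, agents that share latent samples and update generators only against broadcast discriminators keep identical generators. Extensions to Adam, to missing agents, and to sharp constants on cycles remain open.

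## 6 Broader Impact

Fewer generator rounds can reduce bandwidth, while omitting them can prevent convergence. The results are asymptotic and provide no privacy guarantee.

## Appendix A: Proofs of the Upper Bounds

**Proof of Lemma 1.** On a bounded run the stochastic gradients are bounded. Since the last discriminator round, each agent has taken $O(n^\kappa)$ steps of size $O(n^{-\alpha})$. This proves the first claim.

For each integer $r$, the sequence $\xi_n\mathbf 1\{\max_i\|z_n^i\|\le r\}$ consists of bounded martingale differences. Every bounded run agrees with one of these truncations. Since $\sum n^{-2\alpha}\log^2n<\infty$, the series $\sum\Lambda_n\xi_n\log n$ converges almost surely on bounded runs. Summation by parts gives the tail estimate.

Averaging preserves $\bar z$, so
$$\bar z_{n+1}=\bar z_n+\Lambda_n\Bigl(\sum_ip_if^i(z_n^i)+\xi_n\Bigr).\tag{5}$$
If the generators agree in the limit, local Lipschitz continuity gives (3). For $a_n=b_n$, summing (3) gives
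$$\bar z(t)=\bar z(s)+\int_s^tf(\bar z(u))\,du+o(1),$$
uniformly for $|t-s|\le T$. Gronwall's inequality, applied in a bounded neighborhood of the path, gives tracking. ∎

**Proof of Lemma 2.** Fix $i,j$ and let $\zeta_n$ be the difference of their generator gradient errors. Define
$$\nu_1=0,\qquad \nu_{n+1}=(1-n^{-\beta})\nu_n+b_n\zeta_n.$$
The sum $v_n$ of the squared coefficients of $\zeta_1,\dots,\zeta_n$ in $\nu_{n+1}$ obeys $v_n=(1-n^{-\beta})^2v_{n-1}+b_n^2$. Since $1-n^{-\beta}\le(1-1/n)^\beta$, induction gives $v_n\le b^2n^{-\beta}$. Truncating as above, Azuma's inequality and Borel–Cantelli give $\nu_n=O(n^{-\beta/2}\log n)$ almost surely on bounded runs.

Put $y_n=\theta_n^i-\theta_n^j-\nu_n$, using the values before averaging at the end of the interval. By Lemma 1, the point $(\theta_n^j+y_n,w_n^j)$ is within $O(n^{-\rho}\log n)$ of $z_n^i$. It therefore lies in $O$ for large $n$, and
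$$y_{n+1}=y_n+b_n\bigl(h(\theta_n^j+y_n,w_n^j)-h(\theta_n^j,w_n^j)\bigr)+O(b_nn^{-\rho}\log n).$$
Let $L$ be a Lipschitz constant on a bounded set containing these points. Squaring the sum of the first two terms and using (4) yields
$$\|y_{n+1}\|\le e^{\bar\gamma b_n+L^2b_n^2/2}\|y_n\|+Cb_nn^{-\rho}\log n.\tag{6}$$
Iterate from $y_\sigma=-\nu_\sigma$. The lemma follows because $\sum b_k^2<\infty$ and $\sum_{k\ge\sigma}b_ke^{-\bar\gamma(t_{k+1}-t_\sigma)}\le1/\bar\gamma$. ∎

**Proof of Theorem 1.** The count follows from (1). By Lemma 2, the disagreement in the interval after $\sigma_j$ is $O(\sigma_j^{\lambda\bar\gamma-\rho}\log\sigma_j)$, which tends to zero. If $\bar\gamma<0$ and there are no rounds, (6) holds for all large $n$ and gives $y_n\to0$, since $\sum b_n=\infty$. Apply Lemma 1 in both cases. ∎

The next lemma handles one and two time scales together.

**Lemma 4.** If $z^*$ is linearly stable, there are a norm $|\cdot|$ and constants $\mu,C_0>0$ such that, for all large $n$ and all $x,r$,
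$$|x+\Lambda_n(\mathcal Ax+r)|\le(1-\mu b_n)\max\{|x|,C_0\|r\|\}.$$

**Proof.** For a Hurwitz matrix $S$, the Lyapunov equation gives a norm satisfying $|(I+sS)x|_S\le(1-3\mu s)|x|_S$ for all sufficiently small $\mu,s>0$. If $\alpha=\beta$, apply this to the constant matrix $\Lambda_n\mathcal A/b_n$ and take $C_0$ large.

If $\alpha<\beta$, write $x=(\theta,w)$, $y=w+A^{-1}F\theta$ and $S=H-JA^{-1}F$. The update becomes
$$\theta^+=\theta+b_n(S\theta+Jy+r^\theta),\qquad y^+=y+a_n(Ay+r^w)+A^{-1}F(\theta^+-\theta).$$
Take one $\mu$ for both $S$ and $A$. Choose $c>0$ with $|Jy|_S\le\mu c|y|_A$, and set $|x|=\max\{|\theta|_S,c|y|_A\}$. Choose $C_0$ so that $|r^\theta|_S$ and $c|r^w|_A$ are at most $\mu C_0\|r\|$. With $u=\max\{|x|,C_0\|r\|\}$, we get
$$|\theta^+|_S\le(1-\mu b_n)u,\qquad c|y^+|_A\le(1-2\mu a_n+O(b_n))u.$$
The claim follows from $b_n=o(a_n)$. ∎

**Proof of Theorem 3.** The rule ensures $\|\theta_n^i-\theta_n^j\|\le2/\log n$, so Lemma 1 gives the first assertion.

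Work on $\mathcal E^*$ and put $x_n=\bar z_n-z^*$. We first show that $x_n=o(1/\log n)$. By (B2), the Jacobians of the $f^i$ differ only in their $(w,w)$ blocks. Hence
$$\sum_ip_if^i(z_n^i)=\mathcal Ax_n+O(n^{\kappa-\alpha})+o(\|x_n\|+1/\log n).$$
Set $y_n=x_n+\sum_{k\ge n}\Lambda_k\xi_k$. By (5) and Lemma 1,
$$y_{n+1}=y_n+\Lambda_n(\mathcal Ay_n+r_n),\qquad r_n=o(|y_n|+1/\log n).$$
Fix $\varepsilon>0$ and put $u_n=|y_n|\log n$. Since $\log(n+1)/\log n=1+o(b_n)$, Lemma 4 eventually gives
$$u_{n+1}\le(1-\mu b_n/2)\max\{u_n,\varepsilon\}.$$
Thus $\limsup u_n\le\varepsilon$, which proves $x_n=o(1/\log n)$.

Now fix $\lambda>0$ with $\lambda\gamma<\rho$, and choose $\bar\gamma>\max\{\gamma,0\}$ with $\lambda\bar\gamma<\rho$. Condition (4) holds on a small ball around $z^*$. Suppose a late round $\sigma$ is followed by a round $n\le m_\lambda(\sigma)$. Lemma 2 and (2) give, for every $i$,
$$\|\hat\theta_n^i-\bar\theta_\sigma\|\le C\sigma^{\lambda\bar\gamma-\rho}\log\sigma+\|x_n\|+\|x_\sigma\|=o(1/\log n).$$
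Then no test fires at time $n$, a contradiction. By (1), $\limsup R(N)/\Psi_\lambda(N)\le1$.

For (a), let $\lambda\to\infty$. For (b), let $\lambda\uparrow\rho/\gamma$ and use Theorem 2(b), which is proved below without Theorem 3. ∎

## Appendix B: Proof of the Lower Bound

Fix $\gamma'\in(0,\gamma)$ larger than every eigenvalue of $H$ other than $\gamma$. For sequences indexed in $[\sigma,m]$, define
$$\pi_n=\prod_{k=\sigma}^{n-1}(1+\gamma'b_k),\qquad q_n=\prod_{k=\sigma}^{n-1}(1+\gamma b_k),$$
$$[y]=\max_n\frac{\|y_n\|}{\pi_n},\qquad \ell(\nu)=\sum_{k=\sigma}^{m-1}\frac{P(\nu_{k+1}-\nu_k)}{q_{k+1}}.$$
The functional $\ell$ measures the part of a perturbation that grows at the fastest rate.

**Lemma 5.** Let $\sigma$ be large and $\nu_\sigma=0$. Then $\|\ell(\nu)\|\le C[\nu]$. If
$$x_n=\sum_{k=\sigma}^{n-1}b_k(Hx_k+r_k)+\nu_n\qquad(\sigma\le n\le m),\tag{7}$$
then also
$$[x]\le C\Bigl(\frac{\|x_m\|}{\pi_m}+[r]+[\nu]\Bigr),\qquad \|\ell(\nu)\|\le\frac{\|x_m\|}{\pi_m}+C[r].$$
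The constant depends only on $H$ and $\gamma'$.

**Proof.** Telescoping $\pi_k/q_k$ gives $\sum_kb_k\pi_k/q_{k+1}\le1/(\gamma-\gamma')$. The two bounds on $\ell$ follow from the identities
$$\ell(\nu)=\frac{P\nu_m}{q_m}+\sum_k\frac{\gamma b_kP\nu_k}{q_{k+1}},\qquad \frac{Px_m}{q_m}=\ell(\nu)+\sum_k\frac{b_kPr_k}{q_{k+1}}.$$

Next put $y=x-\nu$ and $u=r+H\nu$. Then $y_\sigma=0$ and $y_{n+1}=(I+b_nH)y_n+b_nu_n$. Choose $\gamma''\in[0,\gamma')$ that bounds the other eigenvalues from above. For large $\sigma$, the norm of $I+b_nH$ on $\ker P$ is at most $1+\gamma''b_n$. Forward induction gives
$$\|(I-P)y_n\|\le\pi_n[u]/(\gamma'-\gamma'').$$
Backward induction from $m$, using $\|Py_n\|\le(\|Py_{n+1}\|+b_n\|u_n\|)/(1+\gamma b_n)$, gives
$$\|Py_n\|\le\pi_n\max\bigl\{\|y_m\|/\pi_m,\ [u]/(\gamma-\gamma')\bigr\}.$$
Together these prove the bound on $[x]$. ∎

We also use summation by parts in the following form. If $\omega_k\ge0$ is nondecreasing, then
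$$\Bigl\|\sum_{k=\sigma}^{n-1}\omega_ke_k\Bigr\|\le2\omega_{n-1}\max_{l\le n}\Bigl\|\sum_{k=\sigma}^{l-1}e_k\Bigr\|.\tag{8}$$
Let $\nu_n=\sum_{k=\sigma}^{n-1}b_k\zeta_k$, where the $\zeta_k$ are martingale differences bounded by $c$. Apply (8) with $\omega_k=\pi_{k+1}$ and then Doob's inequality. Since $\sum b_k/\pi_{k+1}\le1/\gamma'$, this gives
$$\mathbb E\bigl([\nu]^2\bigr)\le16c^2b_\sigma/\gamma'.\tag{9}$$

In both parts of Lemma 3 we take $m=m_\lambda(\sigma)$. Since $\sum b_k^2<\infty$, we have $1/\pi_m=O(\sigma^{-\lambda\gamma'})$. For a small $\delta\in(0,1)$, let $U$ be a product of balls around $\theta^*$ and $w^*$, of radius at most $\delta$, on which each Jacobian $Df^i$ is within $\delta$ of $Df^i(z^*)$. A run *survives* if all its agents stay in $U$ throughout $[\sigma,m]$. The positive constants $c,C$ below do not depend on $\delta$, $\sigma$ or the starting state.

**Proof of Lemma 3(a).** Choose $\gamma'$ with $\lambda\gamma'>\beta/2$ and put $s=\sqrt{b_\sigma}$. Then $1/\pi_m=o(s)$.

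*Step 1: two coupled runs.* Start runs $z$ and $z'$ from the same state. They share all minibatches, except that $z'$ replaces each $Y_k^1$ by an independent copy $Y_k'$. Given the shared minibatches, the runs are independent and identically distributed. If one survives with probability $p$, Jensen's inequality shows that both survive with probability at least $p^2$.

Let $I_k$ indicate that both runs have stayed in $U$ through time $k$. Put
$$D_n^i=z_n^i-z_n'^{\,i},\qquad M_n=\max_{i,\ \sigma\le k\le n}\|D_k^i\|.$$
When $I_k=1$, the difference between agent $i$'s stochastic gradients in the two runs is
$$Df^i(z^*)D_k^i+O(\delta M_k)+\chi_k^i+\mathbf 1_{\{i=1\}}(\eta_k,0).\tag{10}$$
Here $\chi_k^i$ is the centered difference obtained by using the first run's minibatches at both points. It is a martingale difference with $\|I_k\chi_k^i\|\le CM_k$. The last term is
$$\eta_k=\tilde h(z_k'^{\,1},Y_k^1)-\tilde h(z_k'^{\,1},Y_k').$$
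Let $\eta_k^*$ be the same expression evaluated at $z^*$. The $\eta_k^*$ are independent, identically distributed, bounded and centered. The variables $I_k(\eta_k-\eta_k^*)$ are martingale differences bounded by $C\delta$.

*Step 2: a likely event.* With sums over $\sigma\le k<n$, define
$$\nu_n^*=\sum b_k\eta_k^*,\qquad \nu_n^\circ=\sum b_kI_k(\eta_k-\eta_k^*),\qquad N_n^i=\sum\Lambda_kI_k\chi_k^i.$$
We claim there is $Q\ge1$, independent of $\delta$, such that for large $\sigma$ the following all hold with probability at least $1-\varepsilon^2$:
$$\|\ell(\nu^*)\|\ge s/Q,\qquad [\nu^*]\le Qs,\qquad [\nu^\circ]\le Q\delta s,\qquad \|N_n^i\|\le\delta M_n\ \text{ for all }i,n.\tag{11}$$

For the first bound, (B3) gives a unit vector $e$ in the range of $P$ with $\operatorname{Var}\langle e,\eta_k^*\rangle>0$. The sum $\langle e,\ell(\nu^*)\rangle$ has independent terms of size $O(b_\sigma)$. By (2), the indices with $t_k-t_\sigma\le1$ satisfy $b_k\ge cb_\sigma$ and $q_{k+1}\le C$. The variance is therefore at least $cb_\sigma$, and the Lindeberg central limit theorem gives the bound for large $Q$.

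The second and third bounds follow from (9) and Markov's inequality. For the fourth, consider the martingale $\sum\Lambda_kI_k\chi_k^i/M_k$, with $0/0=0$. Its maximum has second moment at most $C\sum_{k\ge\sigma}(a_k^2+b_k^2)$, which tends to zero. Now apply (8) with $\omega_k=M_k$.

*Step 3: both runs cannot survive on (11).* Suppose they do, and put $W=[M]=\max_i[D^i]$.

The discriminator components of the $D_n^i$ agree across agents at time $\sigma$ and at each discriminator round. A local step changes each by at most $Ca_kM_k$. For large $\sigma$, they therefore differ by at most
$$C\sigma^{\kappa-\alpha}M_n\le\delta M_n.\tag{12}$$

For $j\ne1$, let $x^j$ be the generator component of $D^1-D^j$. By (10)–(12), it satisfies (7) with
$$[r]\le C\delta W,\qquad [\nu-\nu^*]\le Q\delta s+2\delta W.$$
Survival gives $\|x_m^j\|\le C$. Lemma 5 yields
$$[x^j]\le C(\pi_m^{-1}+\delta W+Qs),\tag{13}$$
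$$\|\ell(\nu^*)\|\le C(\pi_m^{-1}+\delta W+\delta Qs).\tag{14}$$

Next average (10) over the agents. By (B2), (11) and (12),
$$\bar D_n=\sum_{k=\sigma}^{n-1}\Lambda_k(\mathcal A\bar D_k+\bar r_k)+\bar\nu_n,\qquad [\bar r]\le C\delta W,\qquad [\bar\nu]\le2Qs+\delta W.$$
The sequence $\bar D-\bar\nu$ starts at zero and follows the update of Lemma 4 with input $\bar r+\mathcal A\bar\nu$. Its norm is thus at most $C_0$ times the largest earlier input. Since $\pi_n$ increases,
$$[\bar D]\le C(\delta W+Qs).\tag{15}$$

Use $D^i=\bar D+\sum_jp_j(D^i-D^j)$ and combine (12), (13) and (15). This gives $W\le C(\pi_m^{-1}+\delta W+Qs)$. Hence $W\le CQs$ for small $\delta$ and large $\sigma$. Now (11) and (14) imply
$$s/Q\le C\pi_m^{-1}+C\delta Qs.$$
This is false when $\delta<1/(2CQ^2)$ and $\sigma$ is large. Therefore $p^2\le\varepsilon^2$. ∎

**Proof of Lemma 3(b).** Here $\rho=\alpha-\kappa<\beta/2$, so $\kappa>0$. Choose $\gamma'$ with $\lambda\gamma'>\rho$ and put $s=\sigma^{-\rho}$. Again $1/\pi_m=o(s)$.

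Since $\sum p_ig^i(z^*)=0$, (B4) provides agents $i,j$ for which $v=g^i(z^*)-g^j(z^*)$ satisfies $PJv\ne0$. Let $\tau_n$ be the sum of the rates $a_k$ used between the last discriminator round and time $n$. Then $\tau_n\le Cs$ for $n\ge\sigma$. Let $\sigma'$ be the first discriminator round at or after $\sigma$.

Set all gradient errors to zero after the first exit from $U$. By Azuma's inequality, the discriminator noise accumulated since the last round exceeds $\delta n^{-\rho}$ at time $n\ge\sigma'$ with probability at most $C\exp(-c\delta^2n^\kappa)$. These probabilities are summable. Outside an event of probability $o(1)$, survival therefore implies
$$w_n^i-w_n^j=\tau_nv+O(\delta s)\qquad(\sigma'\le n\le m).$$

Put $x_n=\theta_n^i-\theta_n^j$, so that $x_\sigma=0$. On survival,
$$h(\theta_k^i,w_k^j)-h(\theta_k^j,w_k^j)=Hx_k+r_k,\qquad\|r_k\|\le\delta\|x_k\|.$$
The remaining drift is $h(\theta_k^i,w_k^i)-h(\theta_k^i,w_k^j)$. It equals $\tau_kJv+O(\delta s)$ for $k\ge\sigma'$, and $\tau_kJv+O(\delta)$ before $\sigma'$. The steps before $\sigma'$ have total generator rate $O(\sigma^{\kappa-\beta})=O(s)$.

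Since $\sqrt{b_\sigma}=o(s)$, (9) shows that the accumulated generator noise has $[\,\cdot\,]$-norm at most $\delta s$ with probability $1-o(1)$. Also $(t_n-t_\sigma)/\pi_n\le1/\gamma'$. Thus, outside an event of probability $o(1)$, survival implies (7) with
$$[\nu-\nu^*]\le C\delta s,\qquad \nu_n^*=\sum_{k=\sigma}^{n-1}b_k\tau_kJv,\qquad[\nu^*]\le Cs.$$

The range $t_k-t_\sigma\le1$ contains $\Theta(\sigma^\beta)$ steps. Its discriminator intervals have length $\Theta(\sigma^\kappa)=o(\sigma^\beta)$, and $\tau_k\ge cs$ on the second half of each. Hence
$$\|\ell(\nu^*)\|=\|PJv\|\sum_k\frac{b_k\tau_k}{q_{k+1}}\ge cs.$$
For small $\delta$, Lemma 5 first gives $[x]\le Cs$ and then $cs\le C(\pi_m^{-1}+\delta s)$. This is impossible for small $\delta$ and large $\sigma$. The survival probability is therefore $o(1)$. ∎

**Proof of Theorem 2.** In case (a) fix $\lambda>\beta/(2\gamma)$, and in case (b) fix $\lambda>\rho/\gamma$. Put $\lambda_1=\max\{\lambda,\beta/\gamma\}$ and fix $\varepsilon>0$. Lemma 3 applies with $\lambda$ after every generator round, and with $\lambda_1$ from every state. Choose $U$ and a large $\sigma_0$ that work for both.

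Define stopping times $\sigma_k$ as follows. The deadline of block $k$ is $m_\lambda(\sigma_k)$ if $\sigma_k$ is a generator round, and $m_{\lambda_1}(\sigma_k)$ otherwise. Let $\sigma_{k+1}$ be the earlier of this deadline and the next generator round. Call the block *free* if it ends without a round and all agents remain in $U$ throughout it.

During a free block, the process coincides with the process without rounds that starts at $\sigma_k$ and uses the same future minibatches. By Lemma 3, the conditional probability of a free block, given the past, is at most $\varepsilon$. By the strong law for bounded martingale differences, almost surely at most $(\varepsilon+o(1))k$ of the first $k$ blocks are free.

On $\mathcal E^*$, every sufficiently late block is free or ends in a round. Hence
$$R(\sigma_k)\ge(1-\varepsilon-o(1))k,$$
and at most $(\varepsilon+o(1))k$ of these blocks begin without a round.

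Let $C_1=\Psi_\lambda/\Psi_{\lambda_1}$, a constant independent of $\varepsilon$. By (1), a block that begins with a round increases $\Psi_\lambda$ by at most $1+o(1)$. Any other block increases it by at most $C_1+o(1)$. Thus $\Psi_\lambda(\sigma_{k+1})\le(1+C_1\varepsilon+o(1))k$, and
$$\liminf_{N\to\infty}\frac{R(N)}{\Psi_\lambda(N)}\ge\frac{1-\varepsilon}{1+C_1\varepsilon}.$$
Let $\varepsilon\downarrow0$, and then let $\lambda$ decrease to its bound, both along sequences. ∎

## Appendix C: Proof for the Toy Example

**Proof of Theorem 4.** Put $\varphi(x)=1/(1+x^2)$ and
$$\phi(\theta)=\mathbb E\varphi(\theta+u)=\arctan(\theta+\tfrac12)-\arctan(\theta-\tfrac12).$$
The function $\phi$ is even and strictly decreasing in $|\theta|$. It satisfies
$$|\phi'|\le1,\qquad|\phi''|\le2,\qquad\phi''(0)=-\tfrac{32}{25},\qquad\phi(0)-\tfrac\pi4=\arctan\tfrac17.$$
With $e(\theta)=(-\theta,\frac\pi4-\phi(\theta))$, the centralized fields are $g=e(\theta)-2w$ and $h=-\langle w,e'(\theta)\rangle$.

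*The equilibrium.* Put $\Phi=\|e\|^2/4$ and $y=w-e/2$. Along the ODE,
$$\dot\theta=-\Phi'-\langle y,e'\rangle,\qquad\dot y=-2y-e'\dot\theta/2.$$
Since $\|e'\|^2\le2$,
$$\frac{d}{dt}\bigl(\Phi+\|y\|^2\bigr)=-(\Phi')^2+\langle y,e'\rangle^2-4\|y\|^2\le-(\Phi')^2-2\|y\|^2.$$
For $\theta>0$, we have $2\Phi'=\theta+(\phi-\frac\pi4)\phi'\ge5\theta/7$, and $\Phi$ is even. Thus $\Phi+\|y\|^2$ is a coercive strict Lyapunov function, and
$$z^*=\bigl(0,\,0,\,-\tfrac12\arctan\tfrac17\bigr)$$
is globally asymptotically stable. Attraction is uniform on compact sets, so every bounded path that tracks the ODE converges to $z^*$.

The Jacobian at $z^*$ is
$$\begin{pmatrix}\gamma&1&0\\-1&-2&0\\0&0&-2\end{pmatrix},\qquad\gamma=w_2^*\phi''(0)=\tfrac{16}{25}\arctan\tfrac17.$$
It is Hurwitz because $\gamma<\frac12$. Conditions (B1) and (B2) are immediate. Condition (B3) holds because $\tilde h(z^*,u)=w_2^*\varphi'(u)$, and (B4) holds because $\kappa=0$.

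*Boundedness.* Once $a_n\le\frac12$, each local step replaces $w_2$ by a convex combination of itself and a number in $[-\frac12,\frac12]$. All local values of $w_2$ are therefore bounded. The pair $x_n=(\bar\theta_n,\bar w_{1,n})$ then satisfies
$$x_{n+1}=x_n+a_n\left(\begin{pmatrix}0&1\\-1&-2\end{pmatrix}x_n+r_n\right)$$
with $r_n$ bounded, noise included. This matrix is Hurwitz, so the estimate of Lemma 4 bounds $\bar z_n$ under every averaging schedule.

*Part (a).* Under the trigger rule, the local generators stay within $2/\log n$ of their bounded average. The convex combination argument then bounds the local values of $w_1$. The run is bounded, so it tracks the ODE and all agents converge to $z^*$. Theorem 3(b) gives the count.

*Part (b).* By Theorem 2, it suffices to show that $\bar z_n\to z^*$ almost surely implies $\mathcal E^*$. We have
$$\bar w_{2,n+1}-\bar w_{2,n}=a_n\Bigl(\sum_ip_i\bigl(\phi(0)-\phi(\theta_n^i)\bigr)-2(\bar w_{2,n}-w_2^*)+\zeta_n\Bigr),$$
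where the $\zeta_n$ are bounded martingale differences. In particular, $\sum a_n\zeta_n$ converges almost surely.

Fix $\varepsilon\in(0,1)$. If $\bar z_n\to z^*$, summing over the window $\{k<n:t_n-t_k\le\varepsilon\}$ gives
$$\sum_ka_k\sum_ip_i\bigl(\phi(0)-\phi(\theta_k^i)\bigr)\to0.$$
The inner sum is nonnegative, and it is bounded away from zero when $\max_i|\theta_k^i|>\varepsilon$. The discriminator rounds in the window have total weight $\sum a_k\to\varepsilon/K$. Hence every late window contains a discriminator round $k$ with $\max_i|\theta_k^i|\le\varepsilon$.

At that time all agents lie in a fixed bounded set. The stochastic gradients grow at most linearly, and averaging cannot increase the largest absolute value of any coordinate. By Gronwall's inequality, the agents remain in a fixed bounded set until time $n$. Consequently $\max_i|\theta_n^i|\le C\varepsilon$, with $C$ independent of $\varepsilon$. The run is thus bounded and every $\theta_n^i\to0$. Lemma 1 gives $w_n^i\to w^*$, so $\mathcal E^*$ holds.

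*Part (c).* An isolated agent with the pooled distribution runs the centralized recursion. The boundedness argument and the proof of Lemma 1 apply to it, so it converges to $z^*$ almost surely. With discriminator averaging alone, $R(N)=0$ and part (b) applies. ∎
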